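# On Exponentially Long Transients of Projected Gradient Descent for Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent (PGD) for unit-modulus least squares (UMLS) has two known guarantees: a global $O(1/\sqrt k)$ bound on the shortest of the first $k$ steps, and linear convergence near a nondegenerate local minimum. We study how far the second can replace the first, with the data matrix normalized to unit spectral norm. For every large number $N$ of variables and every horizon up to $2^{cN}$, we construct a sparse instance whose zero-residual solution has bounded condition number. From an open set of initial points, and for every fixed step size that the local theory allows, PGD converges to this solution. Yet the objective stays of order $N$ until the horizon. Conversely, for step sizes $\eta<1$, every PGD trajectory on every instance has length at most $26N8^N/(1-\eta)$. For fixed $\eta<1$ and large $N$, the worst case of the shortest of $k$ steps is thus of order $\min\{\sqrt{N/k},\,2^{\Theta(N)}/k\}$. Instances with a large target vector attain the first term from a uniformly random start, with high probability, for exponentially large $k$.

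## I. Introduction

Given $\Phi\in\mathbb C^{M\times N}$ and $h\in\mathbb C^M$, the unit-modulus least squares problem is

$$\min_{w\in\mathbb C^N}\ f(w)=\tfrac12\|\Phi w-h\|^2\quad\text{s.t.}\quad |w_1|=\dots=|w_N|=1. \tag{1}$$

It models tasks in which only phases can be adjusted, such as phase-only beamforming. Tranter et al. [2] proposed PGD for (1) and bounded the shortest of its first $k$ steps by $O(1/\sqrt k)$. Vu, Raich, and Fu [1] showed that PGD converges linearly near a nondegenerate local minimum, and computed the rate. They describe the analysis of [2] as conservative, and they pose the enlargement of their own region of convergence as future work.

This leaves two questions. If PGD converges to a well-conditioned solution, must the linear phase begin in a reasonable time? And is the sublinear bound ever attained? The usual worst-case functions of smooth optimization do not answer them, because (1) is only a quadratic on a product of circles.

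We answer both. In this summary, $\|\Phi\|_2=1$ and the step size $\eta$ is fixed.

- **Lower bound (Theorem 1).** For large $N$, the transient can last $2^{cN}$ iterations although the limit is a global minimum with bounded condition number. One instance does this for all $\eta\in(0,2)$, which is the whole range that [1] allows on it. For each $\eta<1$ and each $k\le 2^{cN}$, some such instance attains the bound of [2] up to a factor depending only on $\eta$.
- **Upper bound (Theorem 2).** For $\eta<1$, all trajectories have length $2^{O(N)}/(1-\eta)$, whatever the data. The bound of [2] therefore stops being tight at $k=2^{\Theta(N)}$ (Corollary 1).
- **Random initialization (Theorem 3).** For $\eta<1$, the lower bound on the steps also holds from a uniformly random start, with high probability. Here $h$ is large, and the limit is a local minimum whose linear rate is bounded away from $1$.

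Section II fixes notation and Section III reviews earlier work. Section IV gives the construction and the main results, and Section V treats random initialization. The longer proofs are in the appendices.

## II. Problem Statement

### A. Notation

We write $\mathbb T$ for the unit circle, $\mathrm i$ for the imaginary unit, $\bar z$ for the conjugate of $z$, and $\Phi^H$ for the conjugate transpose. The Euclidean, maximum and spectral norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

### B. Phase Formulation of the UMLS Problem

Put $w=e^{\mathrm i\theta}$ with $\theta\in\mathbb R^N$. The symbols $\nabla f$ and $\partial_if$ refer to the phases $\theta$. With $p=\Phi^H(\Phi w-h)$, we have

$$\bar w_ip_i=\gamma_i+\mathrm i\,\partial_if,\qquad \gamma_i:=\Re(\bar w_ip_i).$$

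At a stationary point, $\gamma$ is the Lagrange multiplier of [1], and $H=\nabla^2f$ is the reduced Riemannian Hessian of [1].

### C. Projected Gradient Descent for UMLS

Let $\mathcal P(y)_i=y_i/|y_i|$, with value $1$ if $y_i=0$. The PGD iterates and their step lengths are

$$w^{(l+1)}=\mathcal P\big(w^{(l)}-\eta\Phi^H(\Phi w^{(l)}-h)\big),\qquad d_l=\|w^{(l+1)}-w^{(l)}\|,$$

where $w^{(0)}\in\mathbb T^N$. Whenever $\eta\gamma_i<1$, the update of the $i$th phase is

$$\theta_i^+=\theta_i-\arctan\frac{\eta\,\partial_if}{1-\eta\gamma_i}. \tag{2}$$

In particular, if $\eta\|p\|_\infty\le1/4$, then

$$\theta^+=\theta-\eta\Lambda\nabla f,\qquad \Lambda\text{ diagonal with entries in }[\tfrac12,2]. \tag{3}$$

Multiplying $(\Phi,h)$ by $\sigma$ has the same effect as multiplying $\eta$ by $\sigma^2$. So the normalization $\|\Phi\|_2=1$ loses no generality.

## III. Preliminaries

### A. Existing Convergence Results on PGD for UMLS

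For $\|\Phi\|_2=1$ and $0<\eta<1$, the bound of [2], in the form given in [1], is

$$\min_{l<k}d_l\le\sqrt{\frac{2\eta\,(f(w^{(0)})-f(w^*))}{(1-\eta)k}}, \tag{4}$$

where $w^*$ is a limit point of the iterates.

Theorem 1 of [1] concerns a stationary point $w^*$ that satisfies three conditions:

- (C1) $H\succ0$.
- (C2) $\eta\gamma_i\ne1$ for all $i$.
- (C3) The matrix $M_\eta=I-\eta(I-\eta\operatorname{diag}\gamma)^{-1}H$ has spectral radius $\rho(M_\eta)<1$.

It shows that PGD converges to $w^*$ from a ball of explicit radius $c_0$, with linear rate $\rho(M_\eta)$. If $\Phi w^*=h$ and $\eta<2$, then $M_\eta=I-\eta H$ and $c_0\ge(1-\rho(M_\eta))/4$.

### B. Slow Convergence and Path Length in Other Problems

For general smooth objectives, the $1/\sqrt k$ rate is essentially optimal [3], [4], even in fixed dimension [5]. Exponential transients are known for gradient descent passing a chain of saddle points of a piecewise polynomial [6]. They are also known for Hopfield networks whose weights grow with the dimension [7].

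The closest example is Nesterov's Chebyshev–Rosenbrock quartic, on which descent paths need exponentially many segments, as Jarre showed [8]. From it we take the idea of lengthening a valley by repeated angle doubling. That function is not a UMLS instance, and its minimizer is exponentially ill-conditioned, so its local rate is already exponentially slow. Our example keeps the local rate fast. We express doubling by linear equations through a redundant version of Kempe's reversor linkage [9]; see [10] for the general theory of such linkages.

For upper bounds, finite trajectory length follows from the Kurdyka–Łojasiewicz theory [11]. It gives $o(1/k)$ rates with instance-dependent constants [12]. Explicit length bounds are known for convex objectives [13] and for continuous gradient flows of polynomials [14]. Theorem 2 adapts the talweg argument of D'Acunto and Kurdyka [14] to the discrete projected iteration, uniformly in $h$.

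## IV. Convergence Analysis

We first build the hard instances, then describe their solutions and the behavior of PGD on them. The main results and their proofs follow.

### A. Construction

The building blocks are relations between phases that complex linear equations can enforce without degeneracy.

**Definition 1.** A real function on $\mathbb R^d$ is *realizable* if it is a component of a smooth map $\mathbf F:\mathbb R^d\to\mathbb R^{d'}$ for which the following hold with some complex affine map $E$:

1. $e^{\mathrm i\mathbf F}$ is periodic in each variable, with period a multiple of $2\pi$.
2. $E(e^{\mathrm i\alpha},e^{\mathrm i\mathbf F(\alpha)})=0$ for all $\alpha$.
3. For all $\alpha$, the derivative of $\beta\mapsto E(e^{\mathrm i\alpha},e^{\mathrm i\beta})$ at $\beta=\mathbf F(\alpha)$ is injective on $\mathbb R^{d'}$.

The function

$$U(\phi,\omega)=\cos^3\tfrac\phi2+\mathrm i\big(\sin^3\tfrac\phi2+10\sin\omega\,\cos^3\tfrac\phi2\big)$$

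never vanishes. Let $F=2\arg U$ be the smooth branch with $F(0,0)=0$. For $|\phi|<\pi$ it equals $2\arctan(\tan^3\frac\phi2+10\sin\omega)$, and everywhere

$$\partial_\phi F=\frac{3\sin^2\phi}{4|U|^2}. \tag{5}$$

**Lemma 1.** *The functions $\omega\mapsto\omega/2$ and $F$ are realizable.*

Appendix A proves this lemma. We fix one realization of each function.

**The tree.** Let $L\ge3$ and $n\ge3$ be integers with $L\log_2n\le n$, and put $q=\lfloor\log_2n\rfloor$. Take a tree with root $o$ at height $n$ and leaves at height $0$. A non-leaf node has two children if its height is in $\{L,2L,\dots,qL\}$, and one child otherwise.

Write $|v|$ for the height of $v$ and $m_j$ for the number of nodes at height $j$. There are at most $3Ln$ nodes, and

$$\tfrac n2<m_0=m_1=m_2\le n,\qquad m_{j'}\le m_j\le2^{1+(j'-j)/L}m_{j'}\quad(j\le j'). \tag{6}$$

Branching nodes are at least $L$ apart, so for every node $v$,

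$$\#\{u:\operatorname{dist}(u,v)=\ell\}\le6\cdot2^{\ell/L}. \tag{7}$$

**The variables.** Each node carries a *gear* phase $\omega_v$ and a *latch* phase $\phi_v$. The intended relations are

$$\omega_v=\tfrac12\,\omega_{\operatorname{parent}(v)}\quad(v\ne o),\qquad \phi_v=F(\phi_{v'},\omega_v).$$

Here $v'$ is the first child of $v$, and $\phi_{v'}:=0$ if $v$ is a leaf.

Each relation $G$ receives a copy $(\mathbf F_G,E_G)$ of its realization. The inputs $\alpha_G$ are the phases on its right-hand side. Its own phases $\beta_G$ are its left-hand side and a bounded number of new auxiliary phases. Define

$$r_G=\beta_G-\mathbf F_G(\alpha_G),\qquad P_G=\tfrac12\|E_G(e^{\mathrm i\alpha_G},e^{\mathrm i\beta_G})\|^2.$$

Let $\theta_v$ collect the phases at node $v$, let $r_v$ collect its defects $r_G$, and let $P_v$ be the sum of its penalties $P_G$. Both $r_v$ and $P_v$ depend only on the phases at $v$ and its neighbors.

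**The objective.** For $0<\delta\le1$, the *core instance* is

$$g=P+\delta D,\qquad P=\sum_vP_v,\qquad D=\sum_v\tfrac12|e^{\mathrm i\phi_v}-1|^2=\sum_v(1-\cos\phi_v). \tag{8}$$

This is an instance of (1) with at most $CLn$ variables. Its data are bounded by $C$ entrywise, and its matrix has at most $C$ nonzero entries in each row and column.

The gears force the root phase to travel $2^n$ times as far as the leaf phases. The latches make $D$ decrease steadily along this motion and give it curvature at the very end. The branching makes the decrease during the slowest part of order $n$.

### B. Solution Properties

Put $s=\omega_o$ and $t=2^{-n}s$. The map $\theta\mapsto(s,r)$ is a diffeomorphism of Euclidean spaces: one recovers the gears from the root down, and then the latches from the leaves up. We write $\theta(s,r)$ for its inverse, and $\partial_s$ for differentiation at fixed $r$.

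By Definition 1, $P_G$ vanishes to second order at $r_G=0$, with a positive definite Hessian in $r_G$. Periodicity makes this uniform in $\alpha_G$. So for $\|r_G\|\le\varepsilon_0$, a small absolute constant, $P_G$ as a function of $(\alpha_G,r_G)$ satisfies

$$\begin{gathered}c\|r_G\|^2\le P_G\le C\|r_G\|^2,\qquad r_G\cdot\partial_{r_G}P_G\ge c\|r_G\|^2,\\ \|\partial_{r_G}P_G\|\le C\|r_G\|,\qquad\|\partial_{\alpha_G}P_G\|\le C\|r_G\|^2.\end{gathered} \tag{9}$$

We work in the compact *valley*

$$\mathcal V=\{\theta:\ |t|\le1,\ \max_v\|r_v\|\le\varepsilon_0\}.$$

Its *floor* is the curve $\hat\theta=\theta(s,0)$. The designated solution is $\theta^*=\theta(0,0)$, and the designated start is $\theta^\circ=\theta(2^{n-1},0)$. No constant in this subsection depends on $L$, $n$ or $\delta$.

On the floor, every gear at height $j$ equals $2^jt$. Every latch at height $j$ equals $\hat\phi_j=2\arctan z_j$, where

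$$z_j=z_{j-1}^3+10\sin(2^jt),\qquad z_{-1}=0. \tag{10}$$

Let $\chi_j=\sin\hat\phi_j$, which is odd in $t$, and $\nu_j=2^{-j}\,d\hat\phi_j/dt$, which is even in $t$. Let $J$ be the largest $j\le n$ with $2^j|t|\le1$, and put $x=2^J|t|$.

**Lemma 2.** *For $0\le t\le1$ and $0\le j\le n$,*

$$0\le\chi_j\le Cx\,2^{-|j-J|},\qquad0\le\nu_j\le C\min\{1,2^{J-j}\},\qquad\chi_J\nu_J\ge cx.$$

To control points off the floor, we use weighted norms. Positive node weights $a_v$ are *admissible* if $a_u\le2a_v$ for all neighbors $u,v$. Put $\langle\xi,\xi'\rangle_a=\sum_va_v\,\xi_v\cdot\xi'_v$, with norm $\|\cdot\|_a$.

**Lemma 3.** *If $\varepsilon_0$ is small enough, then on $\mathcal V$ we have $\|\theta-\hat\theta\|_\infty\le C\max_v\|r_v\|$. For all admissible weights, we also have*

$$\|\theta-\hat\theta\|_a\le C\|r\|_a,\qquad\|r\|_a\le C\|\nabla P\|_a. \tag{11}$$

The next result shows that the valley contains no traps and has a quantified slope.

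**Proposition 1.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$:*

1. *$\theta^*$ is the only stationary point of $g$ in $\mathcal V$.*
2. *$\|\nabla g\|\ge c\delta n2^{-n}$ at every point of $\mathcal V$ with $|t|\ge1/4$.*
3. *$g(\theta^*)=0$ and $\nabla^2g(\theta^*)\succeq c\delta I$.*

Appendices B, C and D prove Lemma 2, Lemma 3 and Proposition 1.

### C. Algorithm Properties

The initial objective value is of order $\delta n$, while (9) guarantees only a constant cost for leaving $\mathcal V$. Descent alone therefore does not confine the iterates. Appendix E confines them with localized energies and proves the following.

**Proposition 2.** *There are absolute constants $L,\eta_0,\delta_0$ with the following property. Let $0<\delta\le\delta_0$, $0<\eta\le\eta_0$ and $\|\theta^{(0)}-\theta^\circ\|_\infty\le\delta$. Then PGD on the core instance obeys (3) and converges to $\theta^*$. Moreover,*

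$$d_l\ge c\eta\delta n2^{-n}\quad\text{and}\quad g(\theta^{(l)})\ge c\delta n\qquad\text{for all } l\le\frac{c\,4^n}{\eta\delta n}. \tag{12}$$

### D. Main Results

**Theorem 1.** *There are absolute constants $c,C,N_0>0$ such that the following holds for all $N\ge N_0$ and $1\le K\le2^{cN}$. There are an instance of (1) with $N$ variables and points $w^*,w^\circ\in\mathbb T^N$ with these properties.*

1. *$\|\Phi\|_2=1$, and each row and column of $\Phi$ has at most $C$ nonzero entries.*
2. *$\Phi w^*=h$. The Hessian at $w^*$ satisfies $H\succeq cI$ and has largest eigenvalue $1$. Thus (C1)–(C3) hold exactly for $0<\eta<2$.*
3. *For every $\eta\in(0,2)$ and every $w^{(0)}\in\mathbb T^N$ with $\|w^{(0)}-w^\circ\|_\infty\le c$, PGD converges to $w^*$, and*

$$d_l\ge c\eta\sqrt{N/K}\quad\text{and}\quad f(w^{(l)})\ge cN\qquad\text{for all }l\le K/\eta. \tag{13}$$

On these instances, $f(w)\le\frac12\|w-w^*\|^2\le2N$. This has two consequences.

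First, let $\eta<1$ and $1/\eta\le k\le2^{cN}/\eta$, and take $K=\eta k$. Then (13) gives $\min_{l<k}d_l\ge c\sqrt{\eta N/k}$, which matches (4) within a factor $C/\sqrt{1-\eta}$.

Second, take $\eta=1$ and $K=2^{cN}$. The theory of [1] gives $\rho(M_\eta)\le1-c$ and $c_0\ge c/4$, yet the error is still of order $\sqrt N$ at iteration $\lfloor K\rfloor$. Hence any estimate

$$\|w^{(l)}-w^*\|\le A\,\rho(M_\eta)^l\,\|w^{(0)}-w^*\|$$

that holds on the whole basin of attraction needs a prefactor $A$ that is doubly exponential in $N$.

**Theorem 2.** *For every instance of (1) with $\|\Phi\|_2=1$, every $\eta\in(0,1)$ and every $w^{(0)}\in\mathbb T^N$,*

$$\sum_{l\ge0}d_l^2\le\frac{8N}{1-\eta},\qquad\sum_{l\ge0}d_l\le\frac{26N8^N}{1-\eta}.$$

The first inequality is a data-free form of the argument behind (4). It shows that no single trajectory satisfies $d_l\ge c\sqrt{N/l}$ at all scales, so the hard instance has to depend on the horizon.

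Let $W_\eta(N,k)$ be the supremum of $\min_{l<k}d_l$ over all initial points and all instances with $N$ variables and $\|\Phi\|_2=1$.

**Corollary 1.** *For $0<\eta<1$, $N\ge N_0$ and every integer $k\ge1$,*

$$c\eta\min\Big\{\sqrt{\tfrac Nk},\ \frac{2^{cN}}k\Big\}\le W_\eta(N,k)\le\frac{26}{1-\eta}\min\Big\{\sqrt{\tfrac Nk},\ \frac{N8^N}k\Big\}.$$

### E. Proof of Theorem 1

The core matrices have spectral norm at most $C$. Fix an absolute $\sigma>0$ such that $2\sigma^2\le\eta_0$ and every core matrix, multiplied by $\sigma$, has norm at most $1$. PGD with step $\eta<2$ on the scaled core is PGD with step $\sigma^2\eta\le\eta_0$ on the original core.

Take $\delta=\delta_0$. Let $n_0$ be an absolute constant such that the tree is defined for all $n\ge n_0$. Choose the smallest $n\ge n_0$ with $c4^n/(\sigma^2\delta_0n)\ge K$, where $c$ is the constant in (12). Then

$$4^n/n\le CK,\qquad n\le C(1+\log K).$$

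If $N\ge N_0$ and $K\le2^{cN}$ with suitable constants, the core has fewer than $N$ variables. Place as many disjoint scaled copies as fit into $N-1$ variables. There are at least $cN/n$ of them. On each copy, let $w^*=e^{\mathrm i\theta^*}$ and $w^\circ=e^{\mathrm i\theta^\circ}$. Give each remaining variable the residual $w_i-1$, and put $w_i^*=w_i^\circ=1$ there. Parts 1 and 2 follow from the construction and Proposition 1.

PGD acts separately on the copies and on the remaining variables. A remaining variable is updated by $w_i^+=\mathcal P((1-\eta)w_i+\eta)$. If $|\theta_i|<\pi/2$, the argument of $\mathcal P$ has real part at least $\cos\theta_i$. Hence $|\tan\theta_i^+|\le|1-\eta|\,|\tan\theta_i|$, and this variable converges to $1$.

Each copy converges by Proposition 2. For $l\le K/\eta$, summing (12) over the copies gives $f(w^{(l)})\ge cN$ and

$$d_l\ge c\eta\,n2^{-n}\sqrt{N/n}\ge c\eta\sqrt{N/K}.\qquad\blacksquare$$

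### F. Proof of Theorem 2 and Corollary 1

For $b\in f(\mathbb T^N)$, let $\psi(b)=\min\{\|\nabla f(w)\|:w\in\mathbb T^N,\ f(w)=b\}$. Appendix F proves the following estimate.

**Lemma 4.** *For every instance of (1), $\int_{f(\mathbb T^N)}db/\psi(b)\le\pi N8^N$.*

*Proof of Theorem 2.* The iterate that follows $w$ minimizes, over $v\in\mathbb T^N$,

$$\ell(v)=f(w)+\Re\big(p^H(v-w)\big)+\tfrac1{2\eta}\|v-w\|^2.$$

Since $\|\Phi\|_2=1$,

$$f(v)+\tfrac{1-\eta}{2\eta}\|v-w\|^2\le\ell(v)\le f(v)+\tfrac1{2\eta}\|v-w\|^2.$$

Comparing with $v=w$, and then with a global minimizer, gives

$$f(w^{(l)})-f(w^{(l+1)})\ge\tfrac{1-\eta}{2\eta}d_l^2,\qquad f(w^{(1)})-\min_{\mathbb T^N} f\le\tfrac{2N}\eta. \tag{14}$$

Together with $d_0^2\le4N$, this proves the first inequality.

For the second, put $Q=I-\eta\Phi^H\Phi$ and $y^{(l)}=Qw^{(l)}+\eta\Phi^Hh$. Then $\|Q\|_2\le1$ and $y_i^{(l)}=|y_i^{(l)}|\,w_i^{(l+1)}$. For $l\ge1$, the triangle inequality gives

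$$|y_i^{(l)}|\,|w_i^{(l+1)}-w_i^{(l)}|\le2|y_i^{(l)}-y_i^{(l-1)}|. \tag{15}$$

Join $w^{(l)}$ to $w^{(l+1)}$ along a shortest arc in each coordinate. At any point $v$ of this path,

$$\eta\,\partial_if(v)=-\Im\big(\bar v_i\,y_i^{(l)}\big)-\Im\big(\bar v_i\,[Q(v-w^{(l)})]_i\big).$$

The first term is bounded in modulus by the left side of (15). Thus $\eta\|\nabla f(v)\|\le2d_{l-1}+d_l$.

The path meets every level between $f(w^{(l+1)})$ and $f(w^{(l)})$. If $d_l>0$, then (14) gives

$$\int_{f(w^{(l+1)})}^{f(w^{(l)})}\frac{db}{\psi(b)}\ge\frac{(1-\eta)d_l^2}{4(d_l+d_{l-1})}\ge\frac{1-\eta}{16}(3d_l-d_{l-1}).$$

The outer inequality is trivial if $d_l=0$. These intervals do not overlap, so summing and applying Lemma 4 yields

$$\sum_{l\ge0}d_l\le\tfrac32d_0+\frac{8\pi N8^N}{1-\eta}\le\frac{26N8^N}{1-\eta}.\qquad\blacksquare$$

*Proof of Corollary 1.* The upper bound follows from Theorem 2. Let $K_1=2^{cN}$ be the largest horizon in Theorem 1. For $k\le K_1$, apply (13) with $K=k$.

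For $k>K_1$, use the construction for $K=K_1$, but with $\delta=\delta_0K_1/k$, and start at $w^\circ$. In (12), the time range is multiplied by $k/K_1$ and the step bound by $K_1/k$. Hence $d_l\ge c\eta\sqrt{NK_1}/k$ for all $l\le k$. $\blacksquare$

## V. Initialization Aspects

A random start is unlikely to fall near $w^\circ$. We now add variables that send almost every start there in one iteration. The price is a dense block in $\Phi$ and large entries in $h$.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c',N'_0>0$, depending only on $\eta$, such that the following holds for $N\ge N'_0$ and $1\le k\le2^{c'N}$. Some instance with $N$ variables and $\|\Phi\|_2=1$ has a local minimum that satisfies (C1)–(C3) with $\rho(M_\eta)\le1-c'$. If $w^{(0)}$ is uniform on $\mathbb T^N$, then with probability at least $1-4e^{-c'N}$, PGD converges to this minimum and*

$$\min_{l<k}d_l\ge c'\sqrt{N/k}.$$

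*Proof.* Let $B\ge1$ be a large absolute multiple of $1/\eta$. Put $N_1=\lfloor N/(1+B^2)\rfloor$ and $R=N-N_1\ge B^2N_1$. Take the instance $(\Phi,h)$ of Theorem 1 with $N_1$ variables and $K=k$. In this proof, $c\le1$ is the constant of that theorem.

Add variables $u\in\mathbb T^R$ with mean $\langle u\rangle$. For a large real $T$, consider

$$\tfrac12\|\Phi w-h\|^2+\tfrac12\|w-B(1-\langle u\rangle)w^\circ\|^2+\tfrac12\|u-T\mathbf 1\|^2.$$

The matrix of this instance does not depend on $T$, and its squared norm lies in $[2,3]$. Normalizing it and using step $\eta$ amounts to using a step $\zeta\in[\eta/3,\eta/2]$ here. The update is

$$\begin{aligned}w^+&=\mathcal P\big((1-\zeta)w-\zeta\Phi^H(\Phi w-h)+\zeta B(1-\langle u\rangle)w^\circ\big),\\ u^+&=\mathcal P\big(\mathbf 1+T^{-1}b(w,u)\big),\end{aligned}$$

where $b$ is affine and independent of $T$.

*The first step.* By Hoeffding's inequality, $|\langle u^{(0)}\rangle|\le c/4$ with probability at least $1-4e^{-c^2R/64}$. Assume this event. Sparsity and $h=\Phi w^*$ give $\|\Phi^H(\Phi w-h)\|_\infty\le C$. By the choice of $B$, it follows that $\|w^{(1)}-w^\circ\|_\infty\le c$. Also $u^{(1)}\to\mathbf 1$ uniformly as $T\to\infty$, so $d_0\ge\sqrt R/2$ for large $T$.

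*The limit map.* At $1/T=0$ and $u=\mathbf 1$, the update is PGD for $(\Phi,h)$ with step $\eta'=\zeta/(1-\zeta)\in[\eta/3,1)$. Along the trajectories of Theorem 1, and at $w^*$, no argument of $\mathcal P$ vanishes. The update is therefore smooth in $(w,u,1/T)$ near these points. At the fixed point $(w^*,\mathbf 1)$, its Jacobian is block triangular with diagonal blocks $I-\eta'H$ and $0$. Its spectral radius is at most $1-c\eta/3$.

*Finite $T$.* By the implicit function theorem, for large $T$ there is a nearby fixed point with spectral radius at most $1-c\eta/4$. It attracts a neighborhood of $(w^*,\mathbf 1)$ that is independent of $T$, since the maps are uniform contractions there in a suitable norm.

Every limit trajectory from the compact set $\|w-w^\circ\|_\infty\le c$ enters that neighborhood. By continuity and compactness, so does every actual trajectory once $T$ is large. For the same reason, $d_1,\dots,d_k$ are at least half of the lower bound in (13) for step $\eta'$.

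Finally, $1-\eta\gamma_i>0$ at the new fixed point, because this number is the modulus of the argument of $\mathcal P$. Differentiating (2) shows that the Jacobian there is $M_\eta$. Since $I-\eta\operatorname{diag}\gamma\succ0$, the inequality $\rho(M_\eta)<1$ forces $H\succ0$. $\blacksquare$

## VI. Conclusion and Future Work

A fast local rate does not prevent PGD for UMLS from having an exponentially long transient. For fixed normalized $\eta<1$ and large $N$, the sublinear bound is tight in the worst case for exponentially many iterations, even when the limit is well-conditioned. Beyond a threshold of order $2^{\Theta(N)}$, the worst case of the shortest step decays like $1/k$.

We have not determined the base of this exponential, and the constants in the lower bounds are very small. The results do not cover the backtracking and accelerated variants of [1]. It also remains open whether such transients occur for the Vandermonde matrices of beamforming.

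## Appendix A: Proof of Lemma 1

Realizable functions are closed under composition: stack the equations, and note that the derivative is block triangular with injective diagonal blocks. An input may also be fixed to $0$, since $E$ is allowed to be affine.

*Linear relations.* Let $(b_1,b_2,b_3)=(0,\frac12,\frac{\mathrm i}2)$ and $B_j(z)=(z-b_j)/(1-\bar b_jz)$. Write $B_j(e^{\mathrm ix})=e^{\mathrm i\tau_j(x)}$, where $\tau_j$ is smooth, $\tau_j'>0$ and $\tau_1(x)=x$. Consider twelve phases indexed by a grid made of two unit cubes:

$$\beta_\mu=\alpha+\sum_{j=1}^3\mu_j\tau_j(x),\qquad y_\mu=e^{\mathrm i\beta_\mu},\qquad\mu\in\{0,1,2\}\times\{0,1\}^2.$$

For $j<k$, the map $B_k\circ B_j^{-1}$ is an automorphism of the disk. Hence $B_k=\zeta(B_j-b)/(1-\bar bB_j)$ with $|\zeta|=1$ and $b=B_j(b_k)\ne0$. Every unit square of the grid with directions $j,k$ therefore satisfies

$$\zeta b\,y_\mu-\zeta\,y_{\mu+e_j}+y_{\mu+e_k}-\bar b\,y_{\mu+e_j+e_k}=0. \tag{16}$$

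We impose all these equations. Let $\xi\in\mathbb R^{12}$ be a phase variation in the kernel of their linearization. Define the *rate* of the edge $(\mu,\mu+e_j)$ to be $(\xi_{\mu+e_j}-\xi_\mu)/\tau_j'(x)$.

Call a square *good* if the first two terms of (16) are linearly independent over $\mathbb R$. On a good square, the linearized equation has real rank two. Its kernel is then spanned by the variations of $\alpha$ and $x$, so its four edges have the same rate.

A square fails to be good only if $B_j(e^{\mathrm ix})/B_j(b_k)$ is real. This means that $e^{\mathrm ix}$ is an endpoint of the hyperbolic line through $b_j$ and $b_k$. The three such lines are distinct, and any two meet inside the disk, so no two share an endpoint. Thus at most one pair $\{j,k\}$ fails at any $x$.

Each cube therefore has four good faces that are connected and contain all its edges. The two cubes share edges, so all rates agree. It follows that $\xi$ is induced by a variation of $(\alpha,x)$.

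Since $\beta_{(k,0,0)}=\alpha+kx$, fixing any two of these three phases forces $\xi=0$. Taking two of them as inputs realizes $2\alpha_2-\alpha_1$ and $(\alpha_1+\alpha_2)/2$. By composition, we obtain halving, negation, addition, and all integer linear forms.

*The function $F$.* The value $\phi^+=F(\phi,\omega)$ solves

$$e^{\mathrm i\phi/2}\big(e^{\mathrm i\phi^+}\bar U-U\big)=0. \tag{17}$$

The left side is a trigonometric polynomial in $(\phi,\omega,\phi^+)$ with integer frequencies. Realize each nonzero frequency as an integer linear form of these three phases. Then (17) is an affine equation in the resulting unit-modulus variables.

Now fix $(\phi,\omega)$ and take a kernel vector of the whole linearized system. The auxiliary equations force it to be induced by a variation of $\phi^+$. The derivative of (17) in $\phi^+$ has modulus $|U|>0$, so this variation is zero. Finally, $e^{\mathrm iF}=U/\bar U$ is $2\pi$-periodic in both variables. $\blacksquare$

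## Appendix B: Proof of Lemma 2

Put $y_j=2^{-j}\,dz_j/dt$. From (10),

$$y_j=\tfrac32z_{j-1}^2y_{j-1}+10\cos(2^jt),\qquad\chi_j=\frac{2z_j}{1+z_j^2},\qquad\nu_j=\frac{2y_j}{1+z_j^2}.$$

For $j\le J$, all terms are nonnegative, so $z_j\ge8\cdot2^jt$ and $y_j\ge5$. While $2^jt\le1/20$, induction gives $z_j\le20\cdot2^jt$ and $y_j\le16$. At most five further indices satisfy $j\le J$. Hence $z_j\le C2^jt$ and $y_j\le C$ for all $j\le J$. This proves the claims for these indices, including $\chi_J\nu_J\ge cx$.

If $J<n$, then $x>1/2$ and $z_J\ge4$. For $j>J$, induction gives

$$z_j\ge\tfrac45z_{j-1}^3\ge4,\qquad5\le y_j\le2z_{j-1}^2y_{j-1}.$$

So the positive numbers $1/z_j$ and $y_j/z_j^2$ shrink by a factor of at least $2$ at each index. This proves the remaining claims. $\blacksquare$

## Appendix C: Proof of Lemma 3

We use the following fact repeatedly. A matrix whose $(v,u)$ block has norm at most $C2^{-\operatorname{dist}(u,v)}$ has operator norm at most $C$ in every admissible norm. Indeed, conjugating by $\sqrt a$ leaves blocks of norm at most $C2^{-\operatorname{dist}(u,v)/2}$. By (7) and $L\ge3$, their row and column sums are bounded, and the Schur test applies.

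*Sensitivity.* We claim that on $\mathcal V$,

$$\Big\|\frac{\partial\theta_v}{\partial r_u}\Big\|\le C2^{-\operatorname{dist}(u,v)},\qquad\|\partial_s\theta_v\|\le C2^{|v|-n}. \tag{18}$$

For the gears, let $r_u^\omega$ be the component of $r_u$ that belongs to $\omega_u$. Then

$$\omega_v=2^{|v|-n}s+\sum_u2^{-\operatorname{dist}(u,v)}r_u^\omega,$$

where $u$ runs over the non-root nodes on the path from $v$ to $o$. This gives (18) for the gears.

For the latches, suppose first that $\max_v|\phi_v-\hat\phi_{|v|}|\le c_1$, a small absolute constant. By (5) and Lemma 2, the factor $|\partial_\phi F(\phi_{v'},\omega_v)|$ is at most $1/4$, except at $C$ heights where it is at most $C$. Along any chain $v_0=v$, $v_{i+1}=v_i'$, we therefore have

$$\prod_{i<k}|\partial_\phi F(\phi_{v_{i+1}},\omega_{v_i})|\le C4^{-k}. \tag{19}$$

Differentiating the latch recursion and unrolling it gives

$$\Big\|\frac{\partial\phi_v}{\partial r_u}\Big\|\le C\sum_k4^{-k}2^{-\operatorname{dist}(u,v_k)}\le C2^{-\operatorname{dist}(u,v)}.$$

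The bound on $\partial_s\phi_v$ follows in the same way. The auxiliary phases inherit (18), because each $\mathbf F_G$ has bounded derivatives.

To remove the supposition, move along $(s,\lambda r)$ for $0\le\lambda\le1$. While it holds, (18) and (7) show that each phase moves at speed at most $C\max_v\|r_v\|$. If $C\varepsilon_0<c_1$, it holds throughout. This proves (18) and (19) on $\mathcal V$, as well as the maximum-norm bound. Integrating along the same segment gives the first inequality in (11).

*The gradient bound.* Consider the variation $\dot s=0$, $\dot r_v=a_vr_v$. The weights $1/a_v$ are admissible, so (18) gives $\|\dot\theta\|_{1/a}\le C\|r\|_a$. By (9) and Cauchy–Schwarz,

$$\dot P\ge c\|r\|_a^2-C\varepsilon_0\|r\|_a\|\dot\theta\|_{1/a}\ge\tfrac c2\|r\|_a^2$$

for small $\varepsilon_0$. On the other hand, $\dot P\le\|\nabla P\|_a\|\dot\theta\|_{1/a}\le C\|\nabla P\|_a\|r\|_a$. $\blacksquare$

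## Appendix D: Proof of Proposition 1

Use the admissible weights $a_v=2^{|v|-n}\le1$. Put $\Sigma=m_J2^{J-n}$, which is at most $2$ by (6). Regard $\chi$ and $\nu$ as vectors indexed by nodes. By Lemma 2 and (6),

$$\|\chi\|_a\le Cx\sqrt\Sigma,\qquad\|\nu\|_a\le C\sqrt\Sigma,\qquad|\langle\chi,\nu\rangle_a|\ge cx\Sigma. \tag{20}$$

We show that on $\mathcal V$,

$$\|\nabla g\|\ge c\delta x\Sigma. \tag{21}$$

We may assume $\|\nabla g\|\le\delta x\Sigma$. By Lemma 3,

$$\|r\|_a\le C\big(\|\nabla g\|+\delta\|\sin\phi\|_a\big)\le C\big(\|\nabla g\|+\delta\|\chi\|_a+\delta\|r\|_a\big).$$

For small $\delta_0$, this gives

$$\|r\|_a\le C\delta x\sqrt\Sigma. \tag{22}$$

Let $\tilde\nu_v=\partial_s\phi_v/a_v$. Since $\partial_s\omega_v=a_v$, we have

$$\tilde\nu_v=\tfrac12\,\partial_\phi F(\phi_{v'},\omega_v)\,\tilde\nu_{v'}+\partial_\omega F(\phi_{v'},\omega_v).$$

The bounded vector $\nu$ obeys the same recursion on the floor. Subtract the two recursions and unroll the difference using (19). The Schur bound of Appendix C then gives $\|\tilde\nu-\nu\|_a\le C\|\theta-\hat\theta\|_a\le C\|r\|_a$.

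Now $\partial_sD=\langle\sin\phi,\tilde\nu\rangle_a$. Hence (20) and (22) imply

$$|\partial_sD-\langle\chi,\nu\rangle_a|\le C\big(\sqrt\Sigma\,\|r\|_a+\|r\|_a^2\big)\le C\delta x\Sigma.$$

By (9) and (18), we also have $|\partial_sP|\le C\|r\|_a^2\le C\delta^2x\Sigma$. Therefore

$$|\partial_sg|\ge(c-C\delta)\,\delta x\Sigma.$$

Since $\|\partial_s\theta\|^2\le C\sum_va_v^2\le C$, inequality (21) follows for small $\delta_0$.

At a stationary point, (21) gives $x=0$, so $s=0$. Then (22) gives $r=0$, which proves part 1.

If $|t|\ge1/4$, then $J\le2$, $x\ge1/4$ and $\Sigma\ge m_02^{-n}$. This proves part 2.

At $\theta^*$, all defects, gears and latches vanish, so $g(\theta^*)=0$. By (9), the Hessian form in a direction $\dot\theta$ is at least $c\|\dot r\|^2+\delta\dot\phi_o^2$. Since $\nabla F(0,0)=(0,20)$, we have $|\dot\phi_o-20\dot s|\le\|\dot r\|$. The form is thus at least $c\delta(\dot s^2+\|\dot r\|^2)$, which is at least $c\delta\|\dot\theta\|^2$ by (18). $\blacksquare$

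## Appendix E: Proof of Proposition 2

On the core instance, $\|p\|_\infty\le C$ and $\|\nabla^2g\|_2\le C$ everywhere. For small $\eta_0$, (3) therefore holds. The increment $\xi=\theta^+-\theta=-\eta\Lambda\nabla g$ satisfies

$$\|\xi\|_\infty\le C\eta,\qquad g(\theta^+)\le g(\theta)-\tfrac\eta4\|\nabla g\|^2. \tag{23}$$

*Localized energies.* We use slowly varying exponential weights, in the manner of Combes and Thomas [15]. Fix a node $u$ and $0<\kappa\le\ln2$, and put

$$a_v=e^{-\kappa\operatorname{dist}(u,v)},\qquad S=\sum_va_v,\qquad P^a=\sum_va_vP_v.$$

Each $P_v$ depends only on neighboring nodes and has a bounded Hessian. On $\mathcal V$, its gradient has norm at most $C\|r_v\|$. Neighboring weights differ by at most $2\kappa a_v$. For $\theta\in\mathcal V$, Taylor's formula therefore gives

$$P^a(\theta^+)\le P^a(\theta)+\langle\nabla P,\xi\rangle_a+C\kappa\|r\|_a\|\xi\|_a+C\|\xi\|_a^2.$$

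We bound these terms using

$$\langle\nabla g,\xi\rangle_a\le-\tfrac\eta2\|\nabla g\|_a^2,\qquad\|\xi\|_a\le2\eta\|\nabla g\|_a,\qquad\|\nabla P-\nabla g\|_a\le\delta\sqrt S.$$

Lemma 3 also gives $\|r\|_a\le C(\|\nabla g\|_a+\delta\sqrt S)$, and (9) gives $P^a\le C\|r\|_a^2$. For small absolute $\kappa$ and $\eta_0$, we obtain

$$\begin{aligned}P^a(\theta^+)&\le P^a(\theta)-\tfrac\eta4\|\nabla g\|_a^2+C\eta\delta^2S\\&\le(1-c\eta)P^a(\theta)+C\eta\delta^2S.\end{aligned} \tag{24}$$

No constant so far depends on $L$. We now fix $L\ge3$ with $2^{1/L}<e^\kappa$. By (7), $S\le C$ for every $u$ and $n$. The tree now has at most $Cn$ nodes.

*The objective near the floor.* Let $\hat D(t)$ be the value of $D$ on the floor. It is even, and by Lemma 2 each of its terms is nondecreasing on $[0,1]$. The $m_0$ leaves have $z_0=10\sin t$, so

$$\hat D(\tfrac14)\ge cn,\qquad\hat D(\tfrac34)-\hat D(\tfrac12)\ge cn. \tag{25}$$

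If $|t|\le1$ and $\max_v\|r_v\|\le C\delta$, then (9) and Lemma 3 give

$$|g(\theta)-\delta\hat D(t)|\le C\delta^2n. \tag{26}$$

*Confinement.* Each $r_v$ is a Lipschitz function of boundedly many phases. So at the initial point, $\max_v\|r_v\|\le C\delta$, and $g(\theta^{(0)})\le\delta\hat D(\frac12)+C\delta^2n$. We show by induction that, for suitable absolute constants $C_1,C_2$, every iterate satisfies

$$P^a\le C_1\delta^2\ \text{ for every center }u,\qquad\max_v\|r_v\|\le C_2\delta,\qquad|t|<\tfrac34.$$

These hold initially. If they hold at one iterate, then for small $\delta_0$ and $\eta_0$, (23) places the next iterate in $\mathcal V$. There, (24) preserves the first bound if $C_1$ is large enough. The second follows from $c\|r_u\|^2\le P_u\le P^a$. The third follows from (25) and (26) for small $\delta_0$, because $g$ never exceeds $g(\theta^{(0)})$.

*Convergence.* By (23), $\nabla g(\theta^{(l)})\to0$. The compact set $\mathcal V$ contains only one stationary point, so $\theta^{(l)}\to\theta^*$.

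*Duration.* By (3) and (23),

$$\sum_l|s^{(l+1)}-s^{(l)}|^2\le16\eta\,g(\theta^{(0)})\le C\eta\delta n.$$

Cauchy–Schwarz gives $|s^{(l)}-s^{(0)}|\le2^{n-3}$ for $l\le c4^n/(\eta\delta n)$. Since $|s^{(0)}-2^{n-1}|\le\delta$, these iterates have $t\ge1/4$. Proposition 1 then gives

$$d_l\ge c\eta\|\nabla g(\theta^{(l)})\|\ge c\eta\delta n2^{-n},$$

and (25) and (26) give $g(\theta^{(l)})\ge c\delta n$. $\blacksquare$

## Appendix F: Proof of Lemma 4

For $u\in\mathbb R^{2N}$, define

$$q_u(\theta)=\|\nabla f(\theta)\|^2+\sum_i(u_{2i-1}\cos\theta_i+u_{2i}\sin\theta_i),\qquad G_u(\theta,\lambda)=\nabla q_u-\lambda\nabla f.$$

The derivative of $G_u$ with respect to $u$ is onto $\mathbb R^N$. By the parametric transversality theorem [16], for almost every $u$, zero is a regular value of $G_u$ on $\mathbb T^N\times\mathbb R$. For such $u$, the set $\Gamma=G_u^{-1}(0)$ is a smooth curve.

Fix $i$ and a regular value $\alpha$ of $\theta_i|_\Gamma$. By Sard's theorem, almost every value is regular. The points of $\Gamma$ with $\theta_i=\alpha$ are nonsingular solutions of a square polynomial system in $\lambda$ and $(\cos\theta_j,\sin\theta_j)_{j\ne i}$. The system consists of $N-1$ circle equations and $N$ equations of degree at most four.

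By Bézout's inequality [17], the number of nonsingular solutions is at most the product of the degrees, which is at most $2^{N-1}4^N$. Integrating over $\alpha$ gives

$$\int_\Gamma\|d\theta\|\le\sum_i\int_\Gamma|d\theta_i|\le\pi N8^N.$$

Let $b\in f(\mathbb T^N)$ be a regular value of $f$. A minimizer of $q_u$ on $\{f=b\}$, together with its Lagrange multiplier, lies on $\Gamma$. At this point, $\|\nabla f\|^2\le\psi(b)^2+2\|u\|_1$. Almost every value of $f$ is regular, so the area formula gives

$$\int_{f(\mathbb T^N)}\frac{db}{\sqrt{\psi(b)^2+2\|u\|_1}}\le\int_{\Gamma\cap\{\nabla f\ne0\}}\frac{|df|}{\|\nabla f\|}\le\int_\Gamma\|d\theta\|\le\pi N8^N.$$

Let $u\to0$ through such vectors and apply Fatou's lemma. $\blacksquare$
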